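# Finite termination of the cutting angle method over a simplex is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks when the cutting angle method for minimizing a sub-topical function over a simplex terminates, that is, when its lower bound meets the best value found after finitely many steps of exact arithmetic. A local growth condition characterizes the functions for which finitely many cuts can give an exact lower bound. Under this condition the lower bound of the method becomes exact, provided that no global minimizer has two zero coordinates. At a vertex the answer can depend on arithmetic: for suitable functions and simplices, the method performs the doubling map, the Euclidean algorithm, or Brun's continued fraction algorithm. Our main result gives one convex polyhedral topical function of 25 variables, with rational coefficients, for which it is undecidable whether the method terminates on a given rational simplex. In these instances the minimizer is an initial point, and a single further evaluation would certify it.

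**AMS subject classifications (2020):** 90C26, 65K05, 03D35, 11J70.

**Keywords:** Cutting angle method; Sub-topical functions; Finite termination; Continued fractions; Undecidability.

## 1 Introduction

The cutting angle method [1, 3] carries Kelley's cutting plane method [10] over to abstract convex functions, with min-type minorants in place of affine ones. Daryaei and Yaghoobi [6] adapted it to the problem

$$f^*=\min_{x\in S_a}f(x),\qquad S_a=\Big\{x\in\mathbb R^n_+:\ \sum_{i=1}^n \frac{x_i}{a_i}=1\Big\},\tag{1}$$

where $n\ge2$, $a\in\mathbb R^n_{++}$, and $f$ is sub-topical. They gave two exact stopping tests and proved that, if neither test is ever met, all limit points of the iterates solve (1).

Here we ask when the method stops. Kelley's method stops on every convex polyhedral function over a polytope, so a simple answer might be expected for such functions. In fact, even for $f(x)=(x_1+x_2)/2$ on a triangle with integers $a_1,a_2$ and small $a_3$, the cutting angle method stops if and only if $a_2/(a_1+a_2)$ is a dyadic fraction. For a suitable fixed convex polyhedral function on $\mathbb R^{25}$, no algorithm can decide from the rational vector $a$ whether it stops.

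Finite termination of convex optimization methods is classically tied to sharp minima [5], and our growth condition is of that kind. Iteration counts for related Lipschitz methods with a positive tolerance are studied in [2, 9]. The articles [7, 8] show that predicting the course of the simplex method is NP-hard and even PSPACE-complete, but that method always stops. Reachability is undecidable for general piecewise affine maps [11], whereas it is decidable in several cases for the monotone maps of value iteration [16]. We know of no earlier result on the decidability of termination for the cutting angle method.

The theorem of [11] does not apply directly, since we may choose only a convex increasing objective, and the cuts accumulate. Our construction lets a cut store a number temporarily, until a later cut makes it redundant. We borrow the idea of encoding counters by real numbers from the literature on piecewise affine maps, and the erasure of intermediate results from Bennett [4]. Placing arbitrary dynamics on an invariant hyperplane of a system with sign constraints is an idea of Smale [14].

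Section 2 recalls the method. Section 3 gives the growth condition and analyzes the method near a vertex. Section 4 proves undecidability, and Section 5 displays two exact runs.

## 2 Preliminaries

Vector inequalities, strict or not, are coordinatewise. We write $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ is the $i$th unit vector.

**Definition 1.** An increasing function $f:\mathbb R^n\to\mathbb R$ is *sub-topical* if $f(x+\lambda\mathbf 1)\le f(x)+\lambda$ for all $x$ and all $\lambda\ge0$. It is *topical* if equality always holds.

Such functions are continuous. A maximum of finitely many linear forms, each with nonnegative coefficients of sum at most one, is sub-topical.

For $\bar x\in S_a$, define the *apex* and the *cut* at $\bar x$ by

$$z=\bar x-f(\bar x)\mathbf 1,\qquad \varphi_{\bar x}(x)=\min_{1\le i\le n}(x_i-z_i).$$

Then $\varphi_{\bar x}\le f$ on $S_a$, with equality at $\bar x$ [6, Proposition 1 and Remark 3]. The cut at the vertex $a_i\mathbf e_i$ equals $x_i-a_i+f(a_i\mathbf e_i)$ on $S_a$.

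**Algorithm 1: Cutting angle method**

*Step 0.* Set $x^i=a_i\mathbf e_i$ for $1\le i\le n$, and $k=n$.

*Step 1.* Put $h_k=\max_{j\le k}\varphi_{x^j}$ and compute $\lambda_k=\min_{S_a}h_k$. If $\lambda_k=\min_{j\le k}f(x^j)$, terminate.

*Step 2.* Let $x^{k+1}$ be any minimizer of $h_k$ over $S_a$. Set $k:=k+1$ and go to Step 1.

An *iteration* is one execution of Step 2.

**Remark 1.** One of the tests in [6, Propositions 2 and 3] is met at $x^{k+1}$ exactly when $h_k(x^{k+1})=f(x^{k+1})$. In that case Algorithm 1 terminates. Conversely, when Algorithm 1 terminates, the best point found minimizes $h_k$, and a test is met if the subproblem solver returns that point. Thus our nontermination statements apply to the tests of [6] as they stand. Our termination statements apply if the last tie is resolved in favor of the best point.

**Lemma 1** (see [6]). In an infinite run, $\lambda_k\to f^*$ and every limit point of $\{x^k\}$ solves (1).

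*Proof.* The sequence $\{\lambda_k\}$ is increasing and bounded by $f^*$. For $j\le k$ we have $\lambda_k\ge f(x^j)-\|x^{k+1}-x^j\|_\infty$. Taking both points from a subsequence that tends to $v$ gives $\lim\lambda_k\ge f(v)\ge f^*$. □

## 3 Finite termination

For $v\in S_a$, let $I(v)=\{i:v_i=0\}$ and

$$\psi_v(x)=\begin{cases}\min_{i\in I(v)}x_i,& I(v)\ne\emptyset,\\ \max_i(x_i-v_i),& I(v)=\emptyset.\end{cases}$$

This function is nonnegative on $S_a$. Consider the following condition.

**(G)** Every solution $v$ of (1) has a neighborhood in $S_a$ on which $f\ge f^*+\psi_v$.

**Theorem 1.** Let $f$ be sub-topical.

(i) There are finitely many cuts whose maximum has minimum value $f^*$ on $S_a$ if and only if (G) holds.

(ii) If (G) holds and $|I(v)|\le1$ for every solution $v$, then every run has $\lambda_k=f^*$ for some $k$.

*Proof.* Assume that $f^*=0$. A cut with apex $z$ is nonnegative at $x$ exactly when $z\le x$.

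Fix a solution $v$. Call a set $J$ *relevant* if $J=I(v)\neq\emptyset$, or if $I(v)=\emptyset$ and $J$ is a singleton. Then $\psi_v$ is the maximum of $\min_{i\in J}(x_i-v_i)$ over the relevant sets. Call an apex *$J$-adapted* if $z_i\le v_i$ on $J$ and $z_i<v_i$ off $J$. Its cut is then at least $\min_{i\in J}(x_i-v_i)$ near $v$.

For relevant $J$, choose $d$ with $d_i=1$ on $J$, $d_i<0$ off $J$, and $\sum d_i/a_i=0$. Then $v+td\in S_a$ for small $t>0$. An apex that lies below $v+td$ for arbitrarily small $t>0$ is $J$-adapted.

(i) If finitely many cuts have a nonnegative maximum, one of their apexes lies below $v+td$ for arbitrarily small $t$. So each relevant $J$ has an adapted apex, and (G) follows.

Conversely, (G) gives $f(v+td)\ge t$ for small $t$, so the apex at $v+td$ is $J$-adapted. Hence finitely many cuts have a nonnegative maximum near $v$. At any point that is not a solution, the cut at that point is positive nearby. Compactness proves (i).

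(ii) Suppose that $\lambda_k<0$ for all $k$, and let $v$ be a limit point of the iterates. Every relevant set is a singleton $J=\{i\}$. For small $t>0$, the point $u=v+td$ is not a solution, so $\min_l(u_l-v'_l)<0$ for every solution $v'$. Lemma 1 and compactness give

$$\limsup_k\varphi_{x^k}(u)<0,\qquad \sup_k\varphi_{x^k}(u)\ge\lim_k\lambda_k=0.$$

Hence some iterate $x^{k(t)}$ has an apex $z\le v+td$.

If one index occurs for arbitrarily small $t$, its apex is $J$-adapted. Otherwise $k(t)\to\infty$ as $t\to0$. Then $f(x^{k(t)})\to0$, and the inequality $x^{k(t)}\le v+td+f(x^{k(t)})\mathbf 1$ forces $x^{k(t)}\to v$. For small $t$, condition (G) gives $z_i\le v_i$, while $z_l\le v_l+td_l<v_l$ for $l\ne i$. Again the apex is $J$-adapted.

Therefore some $h_k$ is nonnegative on a neighborhood of $v$. All later iterates avoid this neighborhood, which is a contradiction. □

When $n=2$, the restriction in (ii) is automatic. We now turn to a solution at a vertex, where it fails for $n\ge3$.

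Let $n=m+1$ and $x=(x',x_n)$. Let $F:\mathbb R^m\to\mathbb R$ be sub-topical, with $F(0)=0$ and $F(w)\ge\min_iw_i$ for $w\ge0$. Define

$$f(x)=F\big(x'+(a_n-x_n)\mathbf 1\big)+x_n-a_n.\tag{2}$$

This function is topical, and $f(x)=F(x')$ if $F$ is topical. Moreover, $f\ge0$ on $S_a$ and $f(a_n\mathbf e_n)=0$. Thus $f^*=0$ is found in Step 0, and the method terminates exactly when $\lambda_k=0$.

**Remark 2.** Since $F(a_n\mathbf 1)=a_n$, we have $f(t\mathbf 1)=t$. The cut at the point of $S_a$ with equal coordinates is therefore $\min_ix_i$. This one cut certifies that $f^*=0$.

Put $\ell(w)=\sum_{i\le m}w_i/a_i$ and $w^0_i=a_i-f(a_i\mathbf e_i)$ for $i\le m$. The *reduced process* starts from the box $W_0=\{w:0<w\le w^0\}$. It takes a maximizer $w^k$ of $\ell$ on $W_k$ and sets

$$W_{k+1}=W_k\setminus\{w: w>w^k-F(w^k)\mathbf 1\}.$$

In the terminology of [15], these sets are polyblocks, restricted to $\mathbb R^m_{++}$. Nonpositive coordinates of $w^k-F(w^k)\mathbf 1$ impose no condition on the removed set.

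**Lemma 2.** Suppose that $\ell(w^0)\le1$. Suppose also that, for $0\le k<T$, the maximizer $w^k$ exists, is unique, and satisfies

$$a_n\ell(w^k)\le\min_iw^k_i.\tag{3}$$

Then, for $k<T$, the function $h_{n+k}$ has a unique minimizer over $S_a$, and

$$x^{n+k+1}=(w^k,a_n)-t_k\mathbf 1,\qquad \lambda_{n+k}=-t_k<0,\qquad t_k=\frac{\ell(w^k)}{\sum_{i\le n}1/a_i}.$$

If $W_T=\emptyset$, the method terminates after exactly $T$ iterations.

*Proof.* Let $k\le T$, and assume the formulas for all $j<k$. Put $\theta_j=F(w^j)$. Since $f$ is topical, the apex at $x^{n+j+1}$ is $(w^j-\theta_j\mathbf 1,\ a_n-\theta_j)$.

Let $x\in S_a$ satisfy $h_{n+k}(x)=-t<0$, and write $x+t\mathbf 1=(w,\omega)$. Then

$$\ell(w)+\frac{\omega-a_n}{a_n}=t\sum_{i\le n}\frac1{a_i}>0.\tag{4}$$

The vertex cuts give $w\in W_0$ and $\omega\le a_n$. Suppose that $w\in W_j$ with $j<k$. By (3), $a_n\ell(w)\le a_n\ell(w^j)\le\theta_j$, so (4) gives $\omega>a_n-\theta_j$. The cut at $x^{n+j+1}$ is at most $-t$ at $x$. Hence $w_i\le w^j_i-\theta_j$ for some $i\le m$, that is, $w\in W_{j+1}$.

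It follows that $w\in W_k$. In particular, $W_k=\emptyset$ implies $\lambda_{n+k}=0$. For $k<T$, equation (4) gives $t\le t_k$, with equality only if $(w,\omega)=(w^k,a_n)$.

Finally, $t_k\le a_n\ell(w^k)\le\min\{a_n,\min_iw^k_i\}$. So $(w^k,a_n)-t_k\mathbf 1$ belongs to $S_a$. Every cut is at most $-t_k$ there, because $w^k\in W_k$. □

**Proposition 1.** Let $f(x)=(x_1+x_2)/2$ on $\mathbb R^3$. Let $a_1,a_2$ be positive integers and $0<a_3\le1/(a_1+a_2)$. Algorithm 1 terminates if and only if the reduced denominator of $a_2/(a_1+a_2)$ is a power $2^j$. It then makes exactly $j$ iterations.

*Proof.* We have $w^0=(a_1,a_2)/2$ and $\ell(w^0)=1$. If $W_k$ is a box and $w^k_1\ne w^k_2$, the next set is the box obtained by replacing the larger coordinate by $|w^k_1-w^k_2|/2$. If the coordinates are equal, the next set is empty.

Thus $w^k=2^{-k-1}(u_k,v_k)$ with positive integers satisfying

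$$u_k+v_k=a_1+a_2,\qquad v_k\equiv2^ka_2\pmod{a_1+a_2}.$$

Condition (3) follows. Equality $u_k=v_k$ occurs at the first $k$ for which $a_1+a_2$ divides $2^{k+1}a_2$. Now apply Lemma 2. □

Brun's algorithm [13] repeatedly subtracts the second largest coordinate of a vector from the largest. For two coordinates it is the subtractive Euclidean algorithm.

**Proposition 2.** Let $m\ge2$, $c\in\mathbb R^m_{++}$, and $a=(A,\dots,A,1)$ with $A\ge\sum c_i$. Let

$$f(x)=\max\Big\{\max_{i<j\le m}\min\{x_i,x_j\},\ \max_{i\le m}(x_i-c_i)\Big\}.$$

(i) If $c$ is integral, the vectors $x'+(1-x_n)\mathbf 1$ at the successive new iterates are the successive vectors of Brun's algorithm started at $c$. The method terminates when the two largest coordinates become equal. For $m=2$, their common value is $\gcd(c_1,c_2)$.

(ii) If $m=2$, $c_1/c_2$ is irrational with partial quotients at most $P$, and $A\ge P+2$, then the method never terminates.

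*Proof.* Here $w^0=c$ and $\ell(w^0)\le1$. On $W_0$, the value $F(w)$ is the second largest coordinate of $w$. So each step applies Brun's subtraction to the corner of a box, or empties the box if the two largest coordinates agree.

Condition (3) reads $\sum_i w^k_i\le A\min_iw^k_i$. In (i) it holds because $\min_iw_i^k\ge1$. In (ii) the two coordinates never agree, and the larger is less than $P+1$ times the smaller. Lemma 2 completes the proof. □

## 4 Undecidability

A two-counter machine has finitely many states and two counters with values in $\{0,1,2,\dots\}$. In each state except the halting state, it either increments a counter, or tests a counter for zero and decrements it if it is positive. The next state may depend on the outcome of the test.

By Minsky's theorem [12, Chapter 14], there is such a machine $\mathcal M$ for which it is undecidable whether $\mathcal M$ halts from the initial counters $(u,0)$, given $u$. Fix $\mathcal M$; its initial state is not the halting state.

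We call a function *piecewise linear* if it is built from rational affine functions by sums, rational multiples, maxima, and minima. The identity

$$\max\{A-B,\,C-D\}=\max\{A+D,\,B+C\}-(B+D)$$

shows that every such function is a difference of two rational convex polyhedral functions.

**Lemma 3.** There are piecewise linear maps $V_1,\dots,V_4:\mathbb R^7\to\mathbb R^7$, a constant $B$, and computable points $\xi^u\in\mathbb Q^7$ with the following properties. The coordinates of $\xi^u$ and of each $V_j(\xi)$ sum to zero. For any $N\ge1$, let a *round* consist of $N$ steps $\xi\mapsto\xi+V_j(\xi)/N$ for each of $j=1,2,3,4$ in turn, and start at $\xi^u$. After round $t$, we have $\xi_6=0$ if $\mathcal M$ has not halted within $t$ steps on input $u$, and $\xi_6=1$ if it halts at step $t$. Until then, all points visited satisfy $\|\xi\|_\infty\le B$.

*Proof.* Number the states by positive integers. Represent state $q$ with counters $c_1,c_2$ by any point $\zeta=(\omega,2^{-c_1},2^{-c_2})$ with $\omega\in[2q,2q+1]$. Regard the two outcomes of a test as different transitions.

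A transition $\tau$ from $q$ to $q'$ applies on a box $P_\tau=[2q,2q+1]\times J_1\times J_2$. Here $J_i=[0,1]$, except that a tested counter has $J_i=\{1\}$ or $J_i=[0,1/2]$. The transition is performed by an invertible diagonal affine map $\Phi_\tau$. This map multiplies each counter coordinate by $1/2$, $1$, or $2$, and sends $[2q,2q+1]$ onto a rational subinterval of $[2q',2q'+1]$. Choose these subintervals pairwise disjoint.

The boxes $P_\tau$ are pairwise disjoint, and so are their images. For a large integer $L$, the coordinatewise maximum

$$\Phi=\max_\tau\big(\Phi_\tau-L\operatorname{dist}_\infty(\cdot,P_\tau)\mathbf 1\big)$$

agrees with $\Phi_\tau$ on $P_\tau$. In the same way we obtain a map $\Psi$ that agrees with $\Phi_\tau^{-1}$ on $\Phi_\tau(P_\tau)$. Let $\chi$ be a piecewise linear function equal to $1$ on the interval of the halting state and to $0$ on the intervals of the other states.

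Write $(\xi_1,\dots,\xi_6)=(\zeta,\zeta')$, and let the first six components of $V_1,\dots,V_4$ be

$$(0,\Phi(\zeta)),\qquad(-\Psi(\zeta'),0),\qquad(\zeta',0),\qquad(0,\chi(\zeta_1)\mathbf e_3-\zeta).$$

Choose the seventh component so that the sum is zero. Each map reads only the block that it leaves unchanged, so its $N$ small steps add exactly $V_j$. With $\zeta^+=\Phi(\zeta)$, a round has the effect

$$(\zeta,0)\to(\zeta,\zeta^+)\to(0,\zeta^+)\to(\zeta^+,\zeta^+)\to(\zeta^+,\chi(\zeta^+_1)\mathbf e_3).$$

Let $\xi^u$ consist of a rational representation of the initial configuration, $\zeta'=0$, and the balancing seventh coordinate. All points visited lie on segments between uniformly bounded points. □

### The objective function

Put $V_5=0$. Taking a common subtrahend, write the components as

$$V_{j,i}=U_{j,i}-C\qquad(1\le j\le5,\ 1\le i\le7),$$

where $U_{j,i}$ and $C$ are rational convex polyhedral functions. Fix a positive integer $\Lambda$ with $2|U_{j,i}(\xi)|\le\Lambda$ whenever $\|\xi\|_\infty\le B$. Set

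$$\eta=10^{-5},\qquad\alpha=\tfrac1{10},\qquad\kappa=\tfrac1{100},$$

$$\rho_i=1+\tfrac{4-i}{1000}\quad(1\le i\le7),\qquad\gamma_i=1.02-\tfrac i{1000}\quad(0\le i\le7).$$

The numbers $\gamma_0>\dots>\gamma_7>\rho_1>\dots>\rho_7$ are at least $100\eta$ apart, and the mean of the $\rho_i$ is $1$.

For an integer $N$ to be fixed below, put $K=4N+1$ and define $\varepsilon>0$ by

$$\varepsilon/2=\eta^{2K}(\rho_6+\varepsilon).\tag{5}$$

Note that $\varepsilon\le3\eta^{2K}$. For $1\le\nu\le K$, put $\beta_\nu=\eta^{-2\nu}/2$ and $j(\nu)=\lceil\nu/N\rceil$. Define

$$L_j(\beta)=\Lambda\sum_{1\le l<j}(\beta-\eta^{-2lN})\qquad(1\le j\le5),$$

$$H_0(\xi,\beta)=C(\xi)+\max_jL_j(\beta),\qquad H_i(\xi,\beta)=\max_j\{U_{j,i}(\xi)+L_j(\beta)\}\quad(1\le i\le7).$$

At $\beta=\beta_\nu$, the number $\beta-\eta^{-2lN}$ is at least $1$ for $l<j(\nu)$ and at most $-1$ for $l\ge j(\nu)$. So $L_{j(\nu)}$ exceeds every other $L_j$ by at least $\Lambda$. Consequently,

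$$H_i(\xi,\beta_\nu)-H_0(\xi,\beta_\nu)=V_{j(\nu),i}(\xi)\qquad(\|\xi\|_\infty\le B).\tag{6}$$

We use $m=24$ variables, named

$$w=(g_0,\dots,g_7,\ s_0,\dots,s_7,\ r_1,\dots,r_7,\ b).$$

The $r_i$ hold the machine, and $b$ serves both as a clock and as the halting signal. The variable $s_i$ is temporary storage, which is erased by lowering $g_i$. Write $\bar r=\frac17\sum r_i$.

Each $H_i$ is a maximum of affine functions $\langle p,\xi\rangle+q\beta+c$ with $q\ge0$. Let $\hat H_i(r,b)$ be the maximum of the corresponding linear forms $\langle p,r-\bar r\rho\rangle+qb+\varepsilon c\bar r$. Then

$$\hat H_i\big(\mu(\rho+\varepsilon\xi),\,\varepsilon\mu\beta\big)=\varepsilon\mu H_i(\xi,\beta)\qquad\Big(\mu>0,\ \sum\xi_i=0\Big).\tag{7}$$

Since $\varepsilon\eta^{-8N}\le1$, the coefficients of these forms are bounded independently of $N$. Fix $N$ so large that $\varepsilon(B+1)\le\eta$ and that all these coefficients have absolute value at most $10^{-3}\kappa\eta^2N$. Define

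$$G_0=(\gamma_0-\alpha)\bar r+\frac{\hat H_0}{\kappa\eta^2N},\qquad
G_i=(\gamma_i-\alpha\kappa\eta)\bar r-\alpha r_i+\kappa s_0+\frac{\hat H_i}{\eta N}\quad(1\le i\le7).$$

Each $G_i$ is a maximum of linear forms. In these forms, every coefficient of $r$ exceeds $0.04$, the coefficients of $s_0$ and $b$ are nonnegative, and the sum of all coefficients is less than $1$.

Finally, let $F$ be the maximum of the following terms.

| Term | Range | Leading variables |
|---|---|---|
| $(1-\eta)g_i$ | $0\le i\le7$ | $g_i$ |
| $(1-\eta)s_i$ | $0\le i\le7$ | $s_i$ |
| $(1-\eta)(g_i+s_i)/2+\eta G_i$ | $0\le i\le7$ | $g_i,\ s_i$ |
| $(1-\eta^2-\alpha\eta^3)r_i+\eta^2s_i$ | $1\le i\le7$ | $r_i$ |
| $(b+r_6)/2$ | | $b,\ r_6$ |

Thus $F$ is a maximum of rational linear forms with nonnegative coefficients of sum at most one. The last term gives $F(w)\ge\min_iw_i$. So $F$ satisfies the assumptions preceding (2).

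### The course of the method

For $w>0$ with largest coordinate $M$, call a variable *high* if its value is at least $(1-10\eta)M$.

**Lemma 4.** Let $w>0$ and $z=w-F(w)\mathbf 1$. In each case below, $z$ is negative at every variable that is not high.

(a) If the only high variable $v$ is some $g_i$ or $s_i$, then $z_v=\eta v$.

(b) If the only high variable is $r_i$, then $z_{r_i}=\eta^2((1+\alpha\eta)r_i-s_i)$.

(c) If the high variables are $g_i$ and $s_i$, and $g_i=s_i$, then $z_{g_i}=z_{s_i}=\eta(g_i-G_i(w))$.

(d) If the high variables are $b$ and $r_6$, and $(1-2\eta)b\le r_6\le b$, then $z_b=(b-r_6)/2$ and $z_{r_6}\le0$.

*Proof.* Each term is at most the mean of its leading variables plus $\eta M$. A term with a leading variable that is not high is therefore less than $(1-4\eta)M$. In each of the four cases, some term is at least $(1-\eta)M$. This proves the first assertion, and shows that we need only compare terms whose leading variables are all high.

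In (a) and (b) there is just one such term. In (c) the term containing $G_i$ is the largest, since $G_i(w)>0$. In (d) we have $s_6<r_6$, so the term led by $r_6$ alone is at most $r_6\le(b+r_6)/2$. □

Say that the reduced process is in *state* $(\mu,\xi,\nu)$ if its current set is the box with upper corner

$$g_i=s_i=\gamma_i\mu,\qquad r=\mu(\rho+\varepsilon\xi),\qquad b=\varepsilon\mu\beta_\nu.\tag{8}$$

By (5), $b=\eta^{2(K-\nu)}\mu(\rho_6+\varepsilon)$.

**Lemma 5.** Assume that $a_{s_i}\ge\eta^{-2}a_{g_i}$ for all $i$. Let the reduced process be in state $(\mu,\xi,\nu)$, where $\sum\xi_i=0$, $\|\xi\|_\infty\le B$, and $\xi_6\in\{0,1\}$ if $\nu=K$.

If $\nu=K$ and $\xi_6=1$, the process reaches the empty set. Otherwise it reaches the state

$$\big(\eta^2\mu,\ \xi+V_{j(\nu)}(\xi)/N,\ \nu'\big),$$

where $\nu'=\nu+1$ for $\nu<K$ and $\nu'=1$ for $\nu=K$. Every maximizer used on the way is unique and has all its coordinates in $[\varepsilon\mu/2,\,2\mu]$.

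*Proof.* The current set will always be a product of intervals for $r_1,\dots,r_7,b$ and of planar sets $Z_i$ for the pairs $(g_i,s_i)$. So $\ell$ can be maximized in each factor separately. Since $|r_i-\mu\rho_i|\le\eta\mu$, the spacing of the numbers $\gamma_i$ and $\rho_i$ identifies the high variables at every step below.

*Stage 1.* For $i=0,\dots,7$ in turn, two steps occur. First, case (c) of Lemma 4 applies to $g_i=s_i=\gamma_i\mu$. It turns $Z_i$ into the union of two rectangles with upper corners

$$(\gamma_i\mu,\sigma_i)\quad\text{and}\quad(\sigma_i,\gamma_i\mu),\qquad\text{where }\sigma_i=\eta(\gamma_i\mu-G_i).$$

Here $\bar r=\mu$, so $\sigma_0=\alpha\eta\mu-\hat H_0/(\kappa\eta N)$. We check below that the maximizer has $s_0=\sigma_0$ from then on in this stage. By (6) and (7), it follows that for $i\ge1$,

$$\sigma_i=\alpha\eta r_i-\frac{\hat H_i-\hat H_0}{N}=\alpha\eta r_i-\frac{\varepsilon\mu}{N}V_{j(\nu),i}(\xi).\tag{9}$$

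The choice of $N$ gives $|\hat H_i|\le0.01\,\kappa\eta^2N\mu$. Hence $0.09\,\eta\mu\le\sigma_i\le0.11\,\eta\mu$ for $0\le i\le7$.

Since $a_{g_i}<a_{s_i}$, the first corner is the unique maximizer. Now only $g_i$ is high, and case (a) changes the corners to

$$(\eta\gamma_i\mu,\sigma_i)\quad\text{and}\quad(\sigma_i,\gamma_i\mu).$$

The first is still the unique maximizer, because

$$\frac{\eta\gamma_i\mu-\sigma_i}{a_{g_i}}\ge\frac{0.9\,\eta\mu}{a_{g_i}}>\frac{\gamma_i\mu}{a_{s_i}}.$$

*Stage 2.* The variables $r_1,\dots,r_7$ now become high in turn, while $s_i=\sigma_i$. By case (b) and (9), the bound on $r_i$ becomes

$$\eta^2\big((1+\alpha\eta)r_i-\sigma_i\big)=\eta^2\mu\Big(\rho_i+\varepsilon\big(\xi_i+V_{j(\nu),i}(\xi)/N\big)\Big).$$

If $\nu<K$, then $b\le\eta^2\mu(\rho_6+\varepsilon)$, and $b$ is never high. Its bound stays at $\varepsilon\mu\beta_\nu=\varepsilon(\eta^2\mu)\beta_{\nu+1}$.

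If $\nu=K$, then $b=\mu(\rho_6+\varepsilon)$, and case (d) occurs just before $r_6$ is treated. If $\xi_6=1$, then $b=r_6$, so $z\le0$ and the set becomes empty. If $\xi_6=0$, the bound on $b$ becomes $\varepsilon\mu/2=\varepsilon(\eta^2\mu)\beta_1$, and the stage continues with $r_6$.

*Stage 3.* The largest variables are now $g_i=\eta\gamma_i\mu$. For $i=0,\dots,7$ in turn, case (a) lowers the bound on $g_i$ to $\eta^2\gamma_i\mu<\sigma_i$. This makes the cut from case (c) redundant, and $Z_i$ becomes the rectangle with upper corner $(\eta^2\gamma_i\mu,\gamma_i\mu)$. Two further steps of type (a) lower $s_i$ to $\eta\gamma_i\mu$ and then to $\eta^2\gamma_i\mu$.

This is the asserted state. The bounds on the coordinates can be read from the three stages. □

**Theorem 2.** There is a function

$$f(x)=\max_{1\le l\le p}\langle c^l,\,x-\mathbf e_{25}\rangle,\qquad x\in\mathbb R^{25},$$

with rational probability vectors $c^l$, and there are computable vectors $a(u)\in\mathbb Q^{25}_{++}$, $u=0,1,\dots$, such that the following statements hold on $S_{a(u)}$.

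(i) The vertex $\mathbf e_{25}$ is the unique solution of (1), and a single cut certifies its optimality.

(ii) Every subproblem of Algorithm 1 before termination has a unique solution.

(iii) Algorithm 1 terminates if and only if $\mathcal M$ halts on input $u$.

Consequently, for this fixed convex topical function, it is undecidable whether the method terminates on a given rational simplex. Moreover, no computable function of $a$ bounds the number of iterations of the terminating runs.

*Proof.* Define $f$ by (2), with the function $F$ above and $a_{25}=1$. A linear form $\langle c,w\rangle$ of $F$ becomes $\langle(c,1-\sum c_i),\,x-\mathbf e_{25}\rangle$, so $f$ has the stated form.

Let $\tilde w$ be the corner (8) for $(\mu,\xi^u,1)$, with each $s_i$ multiplied by $\eta^{-2}$. Define

$$a_v=\frac{\tilde w_v}{\eta}-1\quad(v=g_i,s_i),\qquad a_{r_i}=\frac{\tilde w_{r_i}+\eta^2}{\eta^2+\alpha\eta^3}-1,\qquad a_b=2\tilde w_b.$$

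Put $R=4/(\varepsilon\eta^2)$. Fix a rational $\mu$, independent of $u$, so large that these 24 numbers are all at least $24R$. Then $a_{s_i}\ge\eta^{-2}a_{g_i}$.

For each variable $v$, formula (2) gives

$$w^0_v=a_v+1-F(a_v\mathbf e_v+\mathbf 1).$$

Cases (a) and (b) of Lemma 4 show that $w^0_v=\tilde w_v$ for $v\ne b$. For $v=b$, the last term of $F$ equals $1+a_b/2$ and all others are at most $1+\eta a_b$, so $w^0_b=a_b/2=\tilde w_b$. Hence $w^0=\tilde w$ and

$$\ell(w^0)\le\tfrac12+23\cdot2\eta<1.$$

The reduced process begins with sixteen steps of type (a), two for each $s_i$, which lead to the state $(\mu,\xi^u,1)$. By Lemma 5, the phases $\nu=1,\dots,4N$ then perform one round of Lemma 3. The phase $\nu=K$ empties the set if $\xi_6=1$. Otherwise it leaves $\xi$ unchanged and starts the next round. Thus the reduced process is finite exactly when $\mathcal M$ halts on $u$.

All its maximizers $w$ are unique and satisfy $\max_iw_i\le R\min_iw_i$. Therefore

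$$\ell(w)\le\frac{24\max_iw_i}{24R}\le\min_iw_i,$$

which is (3). Lemma 2 now gives (ii) and (iii).

For (i), let $x\in S_a$ and $M=\max_{i\le24}x_i>0$. Then $F(x')\ge M/2$ and $1-x_{25}=\ell(x')\le M/R$. So $f(x)\ge M/2-M/R>0$. The certifying cut is given in Remark 2.

Undecidability follows from the choice of $\mathcal M$. A computable bound on terminating runs would decide termination, since the method can be executed exactly on rational data. □

## 5 Numerical examples

We illustrate Proposition 1 with $f(x)=(x_1+x_2)/2$. All entries below are exact values obtained from Lemma 2.

**Example 1.** For $a=(3,1,\frac14)$, we have $a_2/(a_1+a_2)=\frac14$. The method terminates after two iterations.

**Example 2.** For $a=(2,1,\frac13)$, we have $a_2/(a_1+a_2)=\frac13$. Here $w^{k+2}=w^k/4$, so the gap shrinks by a factor of four every two iterations and never closes.

Table 1: Runs of Algorithm 1 for Examples 1 and 2

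| Example | $k$ | $w^k$ | Lower bound $\lambda_{3+k}$ | Iterate $x^{4+k}$ |
|---|---|---|---|---|
| 1 | 0 | $(3/2,\ 1/2)$ | $-3/16$ | $(21/16,\ 5/16,\ 1/16)$ |
| 1 | 1 | $(1/2,\ 1/2)$ | $-1/8$ | $(3/8,\ 3/8,\ 1/8)$ |
| 1 | 2 | none | $0$ | terminates |
| 2 | 0 | $(1,\ 1/2)$ | $-2/9$ | $(7/9,\ 5/18,\ 1/9)$ |
| 2 | 1 | $(1/4,\ 1/2)$ | $-5/36$ | $(1/9,\ 13/36,\ 7/36)$ |
| 2 | 2 | $(1/4,\ 1/8)$ | $-1/18$ | $(7/36,\ 5/72,\ 5/18)$ |
| 2 | 3 | $(1/16,\ 1/8)$ | $-5/144$ | $(1/36,\ 13/144,\ 43/144)$ |

## 6 Conclusion

When no solution has two zero coordinates, a local growth condition decides whether the lower bound of the cutting angle method becomes exact. At a vertex, termination can depend on the arithmetic of the simplex already for a linear function of three variables. In 25 variables it is undecidable for a fixed convex polyhedral function. These results concern tolerance zero; with a positive tolerance the method always stops, by Lemma 1.

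We have not tried to minimize the dimension. It remains open whether termination is decidable for rational piecewise linear functions on a triangle, under a fixed rule for choosing subproblem solutions.

## References

[1] Andramonov, M.Y., Rubinov, A.M. and Glover, B.M. *Cutting angle methods in global optimization*, Appl. Math. Lett. 12(3) (1999), 95–100.

[2] Bachoc, F., Cesari, T. and Gerchinovitz, S. *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, arXiv:2102.01977, 2021.

[3] Bagirov, A.M. and Rubinov, A.M. *Global minimization of increasing positively homogeneous functions over the unit simplex*, Ann. Oper. Res. 98 (2000), 171–187.

[4] Bennett, C.H. *Logical reversibility of computation*, IBM J. Res. Dev. 17(6) (1973), 525–532.

[5] Burke, J.V. and Ferris, M.C. *Weak sharp minima in mathematical programming*, SIAM J. Control Optim. 31(5) (1993), 1340–1359.

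[6] Daryaei, M.H. and Yaghoobi, M.A. *Minimization of sub-topical functions over a simplex*, Iran. J. Numer. Anal. Optim. 14(1) (2024), 200–218.

[7] Disser, Y. and Skutella, M. *The simplex algorithm is NP-mighty*, arXiv:1311.5935, 2013.

[8] Fearnley, J. and Savani, R. *The complexity of the simplex method*, Proc. 47th ACM Symposium on Theory of Computing (2015), 201–208.

[9] Hansen, P., Jaumard, B. and Lu, S.-H. *On the number of iterations of Piyavskii's global optimization algorithm*, Math. Oper. Res. 16(2) (1991), 334–350.

[10] Kelley, J.E. *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math. 8(4) (1960), 703–712.

[11] Koiran, P., Cosnard, M. and Garzon, M. *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci. 132 (1994), 113–128.

[12] Minsky, M.L. *Computation: Finite and infinite machines*, Prentice-Hall, Englewood Cliffs, 1967.

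[13] Schweiger, F. *Multidimensional continued fractions*, Oxford University Press, Oxford, 2000.

[14] Smale, S. *On the differential equations of species in competition*, J. Math. Biol. 3 (1976), 5–7.

[15] Tuy, H. *Monotonic optimization: Problems and solution approaches*, SIAM J. Optim. 11(2) (2000), 464–494.

[16] Varonka, A. and Watanabe, K. *On piecewise affine reachability with Bellman operators*, arXiv:2502.19923, 2025.
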